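# THE STATISTICAL COST OF MONOTONIC FEASIBLE REGION EXPANSION IN SAFE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feasible policy optimization (FPO) replaces the requirement that every policy be safe with the requirement that the feasible region never shrink. We determine what this costs when the constraint is learned from samples. Consider deterministic problems with a fixed horizon, $A$ actions, at most $b<A$ unsafe actions per state, an unknown linear constraint in dimension at least seven, and a zero or sufficiently small feasibility threshold. In the worst case, the best learner whose region never shrinks starts $\Theta(T^{1/\lceil A/b\rceil})$ of its $T$ episodes outside that region. If the threshold is positive, its number of violations has the same order. On hard instances for this bound, a learner allowed to lose one state once incurs at most two violations. For horizon one, we determine how the cost falls as more shrinkage is allowed, up to factors depending on $A$ and an additive logarithmic term. For two actions of which exactly one is safe, we show that every constraint class costs $O(\log^2T)$, $\Theta(\sqrt T)$, or $\Theta(T)$, and we characterize each case.

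## 1 INTRODUCTION

Reinforcement learning (RL) in safety-critical systems must account for the policies executed during training as well as the final one. Constrained policy optimization imposes the safety constraint on every update (Achiam et al., 2017), although an untrained policy may be far from satisfying it.

Feasible policy iteration (FPI) (Yang et al., 2023) and FPO (Anonymous) ask for less. Each update must preserve the feasible region, the set of states from which the policy is safe. This is the constraint in Problems (7), (8), and (10) of the FPO paper. The guarantees of both methods assume exact policy evaluation. It is natural to ask whether monotonic expansion can be retained, at little cost, by an algorithm that generalizes from samples.

In this paper, we show that its cost is polynomial in the number of episodes, and we find the exponent. At an unvisited state, a learner can always drop an action from its stochastic policy. Restoring that action may destroy feasibility that the learner did not know it had. Each revision of its beliefs can therefore use up $b$ actions, where $b$ bounds the number of unsafe ones. With $A$ actions, this leaves room for only $K=\lceil A/b\rceil$ phases of learning.

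We prove that no algorithm escapes this limit. For deterministic problems with a fixed horizon, linear constraints in dimension $d\ge7$, and a small feasibility threshold, the optimal worst-case number of infeasible starts is $\Theta(T^{1/K})$. For horizon one, allowing the region to lose total probability mass $\rho$ changes this to order $d\min\{T/d,1/\rho\}^{1/K}$, apart from a logarithmic term. For two actions with exactly one safe action, we also identify all constraint classes that avoid a polynomial cost.

## 2 RELATED WORK

**Feasible region expansion** FPI proves monotonic expansion in finite deterministic problems, and FPO bounds the loss of feasibility under a trust region update. Our results leave these theorems intact and limit their extension to learned constraints. Berkenkamp et al. (2017) expand a certified safe set under regularity assumptions. Saligrama (2026) proves linear regret bounds for controllers that must be safe under all candidate models. Our learners need no certificate and may violate the constraint.

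**Monotone learning** Bousquet et al. (2022) show that the expected error of a classifier can be made monotone at a small cost. Nested error sets, a stronger property, are the closest earlier subject. Hanneke (2016) bounds the error of rules that have them, and Johny (2026) studies rules whose error sets shrink when examples are inserted. Examples come from one-sided learning (Natarajan, 1987) and reliable learning (Rivest & Sloan, 1988), which are governed by star numbers (Hanneke & Yang, 2015; Hanneke, 2024). A lost correct prediction is called a negative flip (Yan et al., 2021). These works do not determine the cumulative cost for stochastic policies or its dependence on the number of actions.

Our hard instances are built by nesting stars. Our algorithms borrow geometric phase lengths from batched bandits (Gao et al., 2019), the leave-one-out argument (Haussler et al., 1994), and a duality argument in the style of Alon & Kleitman (1992).

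## 3 PRELIMINARIES

### 3.1 PROBLEM STATEMENT

An environment has a countable state space $\mathcal X$, an action set $\mathcal U$ of size $A$, an initial distribution $\mu$, and deterministic transitions. Every state that can be visited has at most $b$ unsafe actions, where $1\le b<A$. An unsafe action causes a violation at the next time step and ends the episode. Every episode contains at most $H$ decisions. Rewards play no role. Throughout, $K=\lceil A/b\rceil\ge2$.

Before episode $t$, a learner selects a stochastic policy $\pi_t$ using its past observations and private randomness. It runs $\pi_t$ from a fresh initial state and observes the states, the actions, and whether a violation occurs. It knows the parameters and the constraint class, but not the constraint, $\mu$, or the transitions. It knows the number of episodes $T$ unless stated otherwise. Its computation and the form of its policies are unrestricted.

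**Definition 1** (Linear environment). *Each state $x$ is a tuple of feature vectors $\phi(x,u)\in\mathbb Q^d$, one per action. For an unknown $w\in\mathbb R^d$, action $u$ is unsafe at $x$ exactly when $\langle w,\phi(x,u)\rangle>0$.*

### 3.2 FEASIBLE REGION AND RETRACTION

We use FPO's constraint decay function $F^\pi(x)=\mathbb E[\gamma^N\mid x_0=x]$, where $0<\gamma<1$ and $N$ is the time of the first violation, with $\gamma^\infty=0$.

**Definition 2** (Feasible region). *For a threshold $\epsilon\ge0$, let $\mathrm X^\pi=\{x:\mu(x)>0,\ F^\pi(x)\le\epsilon\}$.*

The theory of FPO takes $\epsilon=0$. Its implementation takes $\epsilon=0.1$ with cost discount $\gamma=0.95$.

**Definition 3** (Costs). *The expected number of infeasible starts and the expected retracted mass are*

$$\mathrm{Inf}_T=\mathbb E\sum_{t\le T}\mu(\mathcal X\setminus \mathrm X^{\pi_t}),\qquad \mathrm{Ret}_T=\mathbb E\sum_{t<T}\mu(\mathrm X^{\pi_t}\setminus \mathrm X^{\pi_{t+1}}).$$

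*A learner is monotonic on a family of environments if $\mathrm{Ret}_T=0$ in all of them.*

Let $\mathrm{Vio}_T$ be the expected number of violating episodes. Since $N\ge1$, we have $\mathrm{Vio}_T\ge(\epsilon/\gamma)\mathrm{Inf}_T$. The learners constructed for Section 4 never violate the constraint from a feasible start, so they satisfy $\mathrm{Vio}_T\le\mathrm{Inf}_T$. Thus, for fixed $\epsilon>0$, the rates in Section 4 also hold for violations.

## 4 METHODS

Below, $c$ and $C$ denote positive absolute constants.

### 4.1 COST OF MONOTONIC EXPANSION

Let $I^*(T,\rho)$ be the infimum of the worst-case $\mathrm{Inf}_T$ over linear environments, among learners with $\mathrm{Ret}_T\le\rho$ in all of them.

**Theorem 1.** *Let $H=1$, $d\ge7$, and $0\le\epsilon<\gamma/A$. Put $Q=\min\{T/d,1/\rho\}$, with $1/0=\infty$. If $Q\ge6^K$, then*

$$\frac{c}{K^2}\,d\,Q^{1/K}\ \le\ I^*(T,\rho)\ \le\ CA^2d\left(Q^{1/K}+\ln\frac Td\right).$$

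*Proof Sketch.* We split the actions into $K$ groups and hide one state in a tree of depth $K$. At each of $K$ time scales, that state resembles many others at which a particular group is unsafe. An accurate learner must drop every group there at some time, so it must also restore one. The matching learner eliminates actions $K-1$ times and postpones other changes. Appendices A.1 and A.2 give the full proof. $\square$

For $\rho=0$, the rate is $d^{1-1/K}T^{1/K}$ up to factors depending only on $A$. The threshold condition covers FPO's implemented values whenever $A\le9$. Longer horizons have the same exponent.

**Corollary 1.** *Fix $A$, $b$, $H$, $d\ge7$, and $0\le\epsilon<(\gamma/A)^H$. The optimal worst-case $\mathrm{Inf}_T$ of monotonic learners on linear environments is $\Theta(T^{1/K})$. This remains true if the regions need only be nested with probability greater than $1-1/(2K)$.*

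### 4.2 CONSTRAINT CLASSES THAT AVOID THE COST

Now let $\mathcal U=\{0,1\}$, and suppose each state $x$ has exactly one safe action $f(x)$. The unknown map $f$ belongs to a known nonempty class $\Pi\subseteq\{0,1\}^{\mathcal X}$.

**Definition 4** (Double star). *A double star of order $k$ consists of distinct states $x_{ij}$ for $1\le i,j\le k$, a map $g:\mathcal X\to\{0,1\}$, and maps $f_{ij}\in\Pi$. Among these $k^2$ states, $f_{ij}$ must differ from $g$ exactly on $\{x_{ij'}:j'\ne j\}$. Let $D\ge1$ be the supremum of the possible orders.*

A shattered set of $k^2$ states supports a double star of order $k$. Hence, if $D$ is finite, the VC dimension of $\Pi$ is less than $(D+1)^2$.

**Theorem 2.** *In this two-action setting, fix $H$ and $0\le\epsilon<\gamma^H/2$. The optimal worst-case $\mathrm{Inf}_T$ of monotonic learners is*

1. *at most $CH^3(D+1)^6\ln^2(2T)$ if $D<\infty$, even without knowledge of $T$;*
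2. *$\Theta(\sqrt T)$ if $D=\infty$ and the VC dimension is finite;*
3. *$\Theta(T)$ if the VC dimension is infinite.*

*Proof Sketch.* Large double stars contain the hard instances of Theorem 1. If $D$ is finite, a set of small mass meets every large collection of states where a wrong choice could be hard to correct. The learner randomizes on that set and commits elsewhere. Appendix A.3 gives the full proof. $\square$

## 5 EXAMPLES

Three questions clarify the scope of these results. All examples have $H=1$, and we write $\theta=\epsilon/\gamma$.

**Q1** How much can a single retraction save?

**Q2** Is knowledge of $T$ necessary?

**Q3** What happens when the threshold is larger?

**A single retraction** Take the environments of Appendix A.1 with one tree and branching numbers $\lfloor T^{1/K}\rfloor\ge2$. For $\theta<1/K$, Lemma 3 shows that every monotonic learner has worst-case $\mathrm{Vio}_T\ge\theta\lfloor T^{1/K}\rfloor/(256K^2)$.

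An unrestricted learner starts by playing an action from $U_{K-1}$ everywhere. Its first violation reveals the first $K-1$ digits of the hidden state $z$. It switches to $U_0$ on the states with that prefix. A second violation can occur only at $z$, where it then switches back. This learner has at most two violations, and its region loses at most the state $z$, once. This answers **Q1**.

**Unknown training length** Let $d\ge7$ and $\theta<1/K$. We claim that for every learner that is monotonic on linear environments and does not know $T$, there is an $\eta>0$ such that its worst-case $\mathrm{Inf}_T$ is at least $\eta T$ for all $T$.

Suppose not. We build a single tree, starting with $M_0=1$. Given $M_j$, choose $T_j$ whose worst-case $\mathrm{Inf}_{T_j}$ is at most $T_j/(16KM_j)$, and set $m_{j+1}=16KT_j$. In the completed family, for each $j$ some episode $t_j\le T_j$ satisfies the conditions of Lemma 2. That lemma forces a retraction, which is a contradiction. This answers **Q2**.

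**A larger threshold** On the positive integers, let $\Pi$ contain the maps that equal a constant $s$ except at one state $z$. These are linear constraints: take $\phi(x,u)=(-1)^u(1,x,x^2)$ and let $w$ list the coefficients of $\pm((x-z)^2-1/2)$. Any two such maps agree on at most two states or differ on at most two states. Therefore $D\le2$, and Theorem 2 gives $O(\log^2T)$ violations for $\theta<1/2$.

For $1/2\le\theta<1$, let $\mu$ be uniform on $8T$ states, and draw $s$ and $z$ uniformly and independently. State $z$ is feasible exactly when $\pi(s|z)\le\theta$. This holds for $\pi_1$ with probability at least $1/2$, and a monotonic learner preserves it.

Let $y$ be uniform among the other states. Exchanging the roles of $y$ and $z$ changes the run only if one of them is drawn, which has probability at most $1/4$. Thus $\Pr(\pi_t(s|y)\le\theta)\ge1/4$ for every $t\le T$. The states other than $z$ have mass at least $1/2$, so some environment has

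$$\mathrm{Vio}_T\ge(1-\theta)T/8.$$

The number of violations therefore jumps from polylogarithmic to linear at $\epsilon=\gamma/2$. This answers **Q3**.

## 6 CONCLUSION

Monotonic expansion of the feasible region has a polynomial statistical cost even for deterministic problems with linear constraints. With a fixed horizon, dimension at least seven, and a small threshold, its exact exponent is $1/\lceil A/b\rceil$. The lower bound applies to every sample-based extension of FPO that keeps the true regions nested. Our upper bounds assume deterministic transitions and make no claim of computational efficiency. Classifying all constraint classes with more than two actions remains open.

## REFERENCES

J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

N. Alon and D. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 1992.

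Anonymous. Feasible policy optimization for safe reinforcement learning. Manuscript.

F. Berkenkamp, M. Turchetta, A. Schoellig, and A. Krause. Safe model-based reinforcement learning with stability guarantees. *NeurIPS*, 2017.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

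J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

B. Natarajan. On learning Boolean functions. *STOC*, 1987.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

S. Yan et al. Positive-congruent training: Towards regression-free model updates. *CVPR*, 2021.

Y. Yang, Z. Zheng, S. E. Li, et al. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.

## A PROOFS

We use two classical facts about a class of binary functions with VC dimension at most $v$, where $v\ge1$. Both concern $L\ge1$ independent, identically distributed examples labeled by a member of the class.

- **(F1)** There is a learning rule whose classifier has expected error at most $v/L$ (Haussler et al., 1994).
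- **(F2)** The expected supremum of the error over all members consistent with the examples is at most $Cv\ln(2L)/L$ (Blumer et al., 1989).

Homogeneous halfspaces in dimension $d$ have VC dimension $d$.

### A.1 PROOF OF THE LOWER BOUND

Partition $\mathcal U$ into nonempty groups $U_0,\dots,U_{K-1}$ of size at most $b$. Fix $n\ge1$ and branching numbers $m_1,\dots,m_K\ge2$. Write $M_j=m_1\cdots m_j$ and $M_0=1$.

A *tree environment* has $H=1$. Its states form $n$ disjoint copies, called trees, of the set of strings $\prod_i\{0,\dots,m_i-1\}$, and $\mu$ is uniform. Each tree has a hidden state $z$ and a hidden index $e\in\{0,\dots,K-1\}$. The *level* of another state in that tree is the length of its longest common prefix with $z$. The unsafe actions are $U_j$ at level $j$ and $U_e$ at $z$. The *prior* draws all hidden states and indices independently and uniformly.

**Lemma 1.** *Tree environments are linear in dimension $7n$, with features that do not depend on the hidden parameters.*

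*Proof.* Consider one tree, and let $\Lambda=4\max\{K,m_1,\dots,m_K\}$. Read $(x,j)$ as a $(K+1)$-digit integer $[x,j]$ in base $\Lambda$. Put $\zeta=[z,e]$ and $\Delta=[x,j]-\zeta$.

Suppose the longest common prefix of these two strings has length $i\le K$. The first differing digit has weight $\Lambda^{K-i}$, and the later digits contribute less than $\Lambda^{K-i}/4$. Hence

$$\Lambda^{K-i}/2<|\Delta|<\Lambda^{K-i+1}/2.$$

An action in $U_j$ is unsafe at $x$ exactly when $i=j$ or $\Delta=0$. Equivalently,

$$(1-4\Delta^2)\left(4\Delta^2-\Lambda^{2(K-j)}\right)\left(4\Delta^2-\Lambda^{2(K-j+1)}\right)>0.$$

The left side is a polynomial of degree six in $\zeta$. Use its coefficients as $\phi(x,u)$ and set $w=(1,\zeta,\dots,\zeta^6)$. The coefficient of $\zeta^5$ determines $[x,j]$, so different states have different features. Give different trees disjoint coordinates and concatenate their weight vectors. $\square$

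Let $\ell_t$ be the expectation of $\mu(\mathcal X\setminus\mathrm X^{\pi_t})$, averaged over the prior.

**Lemma 2.** *Let $\theta=\epsilon/\gamma<1/K$. Suppose episodes $t_0,\dots,t_{K-1}$ satisfy*

$$t_j-1\le\frac{nM_{j+1}}{16K},\qquad \ell_{t_j}\le\frac1{16KM_j}.$$

*Put $\tau=\max_jt_j$. With probability at least $1/(2K)$, the hidden state of a uniformly chosen tree leaves the feasible region by episode $\tau$. Consequently, the prior average of $\mathrm{Ret}_\tau$ is at least $1/(2KM_K)$.*

*Proof.* A state is feasible exactly when its unsafe actions have total probability at most $\theta$. Run the learner in all tree environments with the same initial states and the same randomness, including that used to sample actions. Two runs select the same $\pi_1,\dots,\pi_t$ unless the environments differ at one of the first $t-1$ initial states.

Let $(z,e)$ be the hidden pair of the chosen tree. Fix $j$, and draw $y$ uniformly from level $j$ of that tree. Over all trees, level $j$ has mass $(1-1/m_{j+1})/M_j\ge1/(2M_j)$. Therefore

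$$\Pr\big(\pi_{t_j}(U_j|y)>\theta\big)\le2M_j\ell_{t_j}\le\frac1{8K}.$$

Let $\pi'_t$ denote the policies in the environment where $y$ replaces $z$ as the hidden state. The pairs $(z,y)$ and $(y,z)$ have the same law, so

$$\Pr\big(\pi'_{t_j}(U_j|z)>\theta\big)\le\frac1{8K}.$$

The two environments differ only at states of the chosen tree that share their first $j+1$ digits with $y$ or $z$. These states have mass $2/(nM_{j+1})$. Thus $\Pr(\pi'_{t_j}\ne\pi_{t_j})\le1/(8K)$, and

$$\Pr\big(\pi_{t_j}(U_j|z)>\theta\big)\le\frac1{4K}.\tag{1}$$

Let $E$ be the event that $z$ is not drawn before episode $\tau$ and that $\pi_{t_j}(U_j|z)\le\theta$ for every $j$. By (1),

$$\Pr(E)\ge1-\frac14-\frac{\tau-1}{nM_K}\ge\frac12.$$

Let $j^*$ be the least index with $\pi_\tau(U_{j^*}|z)\ge1/K$. Changing $e$ affects the environment only at $z$. It therefore changes neither the occurrence of $E$ nor the value of $j^*$ on $E$. It follows that

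$$\Pr(E,\ e=j^*)=\Pr(E)/K\ge1/(2K).$$

On this event, $z$ is feasible at episode $t_e$ and infeasible at episode $\tau$. Summing over the $n$ hidden states, each of mass $1/(nM_K)$, proves the last assertion. $\square$

**Lemma 3.** *Let $\theta<1/K$, let all branching numbers equal $m$, and suppose $nm^K\le16KT$. If the prior average of $\mathrm{Inf}_T$ is at most $nm/(256K^2)$, then the conclusions of Lemma 2 hold with $\tau\le T$.*

*Proof.* Put $T_j=\lceil nm^{j+1}/(16K)\rceil\le T$. By averaging, some $t_j\le T_j$ has

$$\ell_{t_j}\le\frac{nm}{256K^2T_j}\le\frac1{16Km^j}.$$

These episodes satisfy the conditions of Lemma 2. $\square$

*Proof of the lower bounds in Theorem 1 and Corollary 1.* Take $n=\lfloor d/7\rfloor\ge d/13$ and $m=\lfloor(Q/(4K))^{1/K}\rfloor$, padding the features with zeros. Since $(4K)^{1/K}<3$ and $Q\ge6^K$, we have $m\ge2$ and $m\ge Q^{1/K}/6$. We also have $nm^K\le T$ and $\theta<1/A\le1/K$.

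If the worst-case $\mathrm{Inf}_T$ were at most $nm/(256K^2)$, Lemma 3 would give an environment with

$$\mathrm{Ret}_T\ge\frac1{2Km^K}\ge\frac2Q>\rho.$$

This proves the lower bound of Theorem 1. Lemma 3 would also give an environment in which nestedness fails with probability at least $1/(2K)$. Since environments with one decision are allowed for every $H$, taking $Q=T/d$ proves the lower bound of Corollary 1. $\square$

### A.2 PROOF OF THE UPPER BOUND

The *elimination learner* keeps an active set $S(x)$ at each state, initially $\mathcal U$, and plays uniformly on it. It holds this policy fixed for a phase of $L$ episodes.

From each episode, it records the state-action pair at a uniformly random step in $\{1,\dots,H\}$, labeled safe or unsafe. If the episode has already ended, it records a dummy pair that every constraint labels safe. It then applies (F1). At each state it removes the active actions predicted to be unsafe, provided there are at most $b$ of them. Otherwise it removes none.

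**Lemma 4.** *Suppose the possible sets of unsafe pairs have VC dimension at most $d$, and $\epsilon<(\gamma/A)^H$. The elimination learner can make $K-1$ updates without retraction. After an update based on $L$ episodes, its expected infeasible mass is at most $HA^Hd/L$.*

*Proof.* The active sets stay nonempty because $(K-1)b<A$. If an unsafe active pair is reachable from $x$, then $F^\pi(x)\ge(\gamma/A)^H>\epsilon$. Otherwise $F^\pi(x)=0$. Shrinking the active sets therefore preserves feasibility.

If a mispredicted active pair is reachable from $x$, an episode starting at $x$ records such a pair with probability at least $1/(HA^H)$. By (F1), these initial states have expected mass at most $HA^Hd/L$. For every other initial state, the update removes all reachable unsafe pairs. $\square$

*Proof of the upper bound in Corollary 1.* Use $K$ phases of lengths $L_j=\lceil T^{(j+1)/K}\rceil$, stopping at episode $T$. Phase $0$ costs at most $L_0$. Phase $j\ge1$ costs at most $HA^HdL_j/L_{j-1}$. The total is $O(T^{1/K})$. $\square$

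*Proof of the upper bound in Theorem 1.* Put $q=Q^{1/K}$ and $L_j=\lceil2Adq^{j+1}\rceil$, so that $L_j\le2qL_{j-1}$. Run elimination phases $0,\dots,K-2$. Each costs at most $3Adq$. Then keep just one active action at every state. No retraction has occurred, and the expected infeasible mass is at most $Ad/L_{K-2}$.

Continue in rounds $i=0,1,\dots$ of lengths $L'_i=2^{\lfloor i/b\rfloor}L_{K-1}$. After each round, apply (F1) to the data of that round. Wherever the current action is predicted to be unsafe, replace it by the next action in a fixed cyclic order of $\mathcal U$. The states at which the current action is mispredicted have expected mass at most $d/L'_i$.

Only a misprediction can cause a retraction. Hence

$$\mathrm{Ret}_T\le\sum_{i\ge0}\frac d{L'_i}=\frac{2bd}{L_{K-1}}\le\frac1Q.$$

This suffices if $Q=1/\rho$. If $Q=T/d$, round $0$ lasts through episode $T$, so $\mathrm{Ret}_T=0$.

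A state that is infeasible in round $i<b$ was infeasible in round $0$ or has since been mispredicted. Such a round costs at most $2Adq+bd$.

A state that is infeasible in round $i\ge b$ was mispredicted in one of the preceding $b$ updates. Otherwise it would have $b+1$ distinct unsafe actions. Each of those $b$ rounds has length at least $L'_i/2$, so round $i$ costs at most $2bd$. At most $b\log_2(T/d)$ rounds with $i\ge1$ begin by episode $T$. Summing and using $K,b\le A$ gives the bound. $\square$

### A.3 PROOF OF THEOREM 2

Suppose first that $D<\infty$, and put $k=D+1\ge2$. Given a nonempty $V\subseteq\Pi$ and a map $g$, call a set $G$ of $k$ states a *row* if each $y\in G$ has a witness in $V$ that agrees with $g$ at $y$ and differs from $g$ on $G\setminus\{y\}$.

**Lemma 5.** *There is a set $Y$ that meets every row and satisfies, for every finite measure $\nu$,*

$$\nu(Y)\le k^4\sup_{f'\in V}\nu(f'\ne g).$$

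*Proof.* If there are no rows, take $Y=\emptyset$. Otherwise fix witnesses for every row. Let $\Gamma(G)\supseteq G$ be the set where some witness of $G$ differs from $g$. Say that $G$ *touches* $G'$ if $\Gamma(G)\cap G'\ne\emptyset$.

In every list of $k$ rows, some entry touches another. If not, the rows would be disjoint and would form a double star of order $k$.

Consider a finite family of rows and any distribution on it. A union bound over $k$ independent draws shows that one random row touches an independent one with probability at least $k^{-2}$. So some fixed row touches a random row with at least this probability. By the minimax theorem, there is a distribution $\lambda$ such that every row in the family is touched by $G\sim\lambda$ with probability at least $k^{-2}$.

Set $\sigma(x)=\Pr_{G\sim\lambda}(x\in\Gamma(G))$ and $Y=\{\sigma\ge k^{-3}\}$. The values of $\sigma$ on each row of the family sum to at least $k^{-2}$, so $Y$ meets that row. Also,

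$$\nu(Y)\le k^3\,\mathbb E_{G\sim\lambda}\,\nu(\Gamma(G))\le k^4\sup_{f'\in V}\nu(f'\ne g).$$

There are countably many rows. Apply the construction to finite families increasing to all of them, and take a subsequence along which the indicators of $Y$ converge pointwise. The limit meets every row because rows are finite. Fatou's lemma preserves the bound. $\square$

*Proof of Theorem 2.* All learners constructed here use action probabilities in $\{0,1/2,1\}$. Each initial state has a unique safe path. Such a policy either follows that path surely or violates the constraint with probability at least $1/2$. Since $\epsilon<\gamma^H/2$, the initial state is feasible exactly in the first case.

**Case 1.** Use stages $j=0,1,\dots$ of lengths $L_j=2^{\lfloor j/H\rfloor}$. Every visit to a state reveals its safe action. Let $V_j$ contain the members of $\Pi$ consistent with all observations before stage $j$. Choose $g_j\in V_j$, and obtain $Y_j$ from Lemma 5 for $(V_j,g_j)$. During stage $j$, apply the first applicable rule at $x$:

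1. If all members of $V_j$ agree at $x$, play their action.
2. If $x\notin Y_i$ for some $i\le j$, play $g_i(x)$ for the least such $i$.
3. Play uniformly.

Let $Z_j$ be the set where this policy plays $f$ surely. Rule 1 is correct and remains applicable once it applies. A choice under rule 2 changes only when rule 1 takes over. Hence $Z_j\subseteq Z_{j+1}$.

Let $\Omega_j^h$ contain the initial states whose safe paths have their first $h$ decision states in $Z_j$, or all of them if the path is shorter. The feasible region is $\Omega_j^H$, so the learner is monotonic. We claim that, for $j\ge1$ and $1\le h\le H$,

$$\mathbb E\,\mu(\Omega_{j-1}^{h-1}\setminus\Omega_j^h)\le\frac{Ck^6\ln(2L_{j-1})+jk}{L_{j-1}}.\tag{2}$$

Condition on the history before stage $j-1$, and write $L=L_{j-1}$. Let $\nu(x)$ be the $\mu$-mass of the initial states in $\Omega_{j-1}^{h-1}$ whose safe path has $x$ as its $h$th decision state. Assign the remaining mass to a dummy state outside $\mathcal X$ on which all maps agree. Stage $j-1$ reveals the labels of $L$ independent draws from this distribution. Since $Z_{j-1}\subseteq Z_j$, the mass in (2) equals $\nu(\mathcal X\setminus Z_j)$.

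Write $W_i=\{x\notin Y_i:g_i(x)\ne f(x)\}$, and let $\mathrm{DIS}_j$ be the set on which members of $V_j$ disagree. The three rules give

$$\mathcal X\setminus Z_j\subseteq Y_j\ \cup\ \{g_j\ne f\}\ \cup\ \bigcup_{i<j}(W_i\cap\mathrm{DIS}_j).$$

By Lemma 5, the first two sets have total mass at most $(2k^4+1)\sup_{f'\in V_j}\nu(f'\ne f)$. By (F2) with $v=k^2$, its expectation is at most $Ck^6\ln(2L)/L$.

For $i<j$, both $W_i$ and $V_i$ are fixed by the conditioning. Add one independent draw. Call one of the $L+1$ draws *pivotal* if it lies in $W_i$ and some member of $V_i$ differs from $f$ there while agreeing with $f$ on all other draws.

Pivotal draws are distinct states. Since $f=1-g_i$ on $W_i$, any $k$ of them would form a row for $(V_i,g_i)$ that misses $Y_i$. There are therefore fewer than $k$. The added draw is pivotal whenever it lies in $W_i\cap\mathrm{DIS}_j$. Exchangeability gives $\mathbb E\,\nu(W_i\cap\mathrm{DIS}_j)\le k/(L+1)$, which proves (2).

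For $j\ge H$, the set $\Omega_{j-H}^0$ contains all initial states. Every infeasible initial state at stage $j$ thus belongs to

$$\bigcup_{h=1}^H\left(\Omega_{j-H+h-1}^{h-1}\setminus\Omega_{j-H+h}^{h}\right).$$

If stage $j$ begins by episode $T$, each of the preceding $H$ stages has length between $L_j/2$ and $T$, and $j\le H\log_2(2T)$. By (2), stage $j$ costs at most $2H(Ck^6\ln(2T)+jk)$. The first $H$ stages cost at most $H$ in total. Summing proves Case 1.

**Case 2.** The sets $\{(x,u):u\ne f(x)\}$, for $f\in\Pi$, have the same VC dimension as $\Pi$. By the first paragraph of this proof, Lemma 4 holds here under the weaker condition $\epsilon<\gamma^H/2$. One update after $\lceil\sqrt T\rceil$ episodes gives $O(\sqrt T)$.

For the lower bound, take a double star of order $m+1$, where $m=\lfloor\sqrt T\rfloor\ge2$, and keep the states $x_{ij}$ with $i,j\le m$. Rename the actions at each state so that $g\equiv1$, and put $U_0=\{0\}$ and $U_1=\{1\}$. Then $f_{ij}$ realizes the tree environment with hidden pair $(x_{ij},0)$, and $f_{i,m+1}$ realizes the one with hidden pair $(x_{ij},1)$. Lemma 3 with $n=1$ and $K=2$ shows that every monotonic learner has worst-case $\mathrm{Inf}_T>m/1024$.

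**Case 3.** Take environments with one decision, let $\mu$ be uniform on $2T$ shattered states, and choose their safe actions by independent fair coins. Before each episode, at least half of the states are unvisited. Since $\epsilon/\gamma<1/2$, each of these is infeasible with probability at least $1/2$. Thus some environment has $\mathrm{Inf}_T\ge T/4$. A constant policy is monotonic and has $\mathrm{Inf}_T\le T$. $\square$
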